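# The Exponent of Evolutionary Approximation Schemes for Matroid Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract** Reichel and Skutella proved that RLS and the (1+1) EA find a $(1-\varepsilon)$-approximation for the unweighted intersection of two matroids on $m$ elements in $O(m^{2\lceil 1/\varepsilon\rceil})$ expected generations. We show that the best possible exponent is $1/\varepsilon$, up to an absolute additive constant. For fixed $\varepsilon<1/2$ there are partition matroids on which both algorithms need $\Omega(m^{\lceil 1/\varepsilon\rceil-1})$ expected generations from a random start. Conversely, $O(m^{1/\varepsilon+22})$ expected generations suffice for arbitrary matroids and every start. If the optimum has size $r$, we also obtain the bound $O(m^{23}(\mathrm em/r)^{1/\varepsilon})$. For worst-case starts, its base is optimal up to a constant factor.

**Key words** evolutionary algorithms, matroid intersection, approximation schemes, lower bounds, Lorentzian polynomials

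## 1 Introduction

*Motivation.* REICHEL and SKUTELLA [9, Theorem 5] showed that randomized local search (RLS) and the (1+1) EA are approximation schemes for unweighted matroid intersection. Their analysis waits for the algorithm to follow one augmenting path. Such a path inserts about $1/\varepsilon$ elements and removes about as many, and each of these elements costs a factor $m$ in the bound. They also note that exact optimization can take exponential time. This leaves open how far the exponent $2\lceil1/\varepsilon\rceil$ can be lowered. We show that, for small $\varepsilon$, it can be halved and that no better leading term is possible. The algorithms and the fitness function are unchanged. Table 1 lists the bounds.

| setting | upper bound of [9] | new upper bound | new lower bound |
|---|---|---|---|
| fixed $\varepsilon$, random start | $O(m^{2\lceil1/\varepsilon\rceil})$ | $O(m^{1/\varepsilon+22})$ | $\Omega(m^{\lceil1/\varepsilon\rceil-1})$ |
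| optimum of size $r$, worst start | $O(m^{2\lceil1/\varepsilon\rceil})$ | $O(m^{23}(\mathrm em/r)^{1/\varepsilon})$ | $\frac1{4r}\left(\frac m{3r}\right)^{\lceil1/\varepsilon\rceil-2}$ |

**Table 1** Expected number of generations until RLS or the (1+1) EA finds a $(1-\varepsilon)$-approximation. The upper bounds hold for all pairs of matroids. The lower bounds hold for certain partition matroids and $\varepsilon<1/2$. The second one assumes that $m\ge2r$ and that $\lceil1/\varepsilon\rceil-1$ divides $r$.

*Lower Bounds.* The examples in Section 3 are paths in which every second edge is replaced by many parallel edges. They use the idea of SASAKI and HAJEK [10] and of GIEL and WEGENER [6] that an augmenting path should be much easier to lengthen than to shorten.

*Optimality of the Examples.* Most of the article shows that no pair of matroids is substantially worse. For matchings, JERRUM and SINCLAIR [7] control random walks by encoding alternating paths, and the removed edges of such a path essentially determine the inserted ones. This fails in matroids, whose circuits can be long.

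We instead consider the sets in which the search could be trapped. The simplest ones, called *faces*, are obtained by prescribing some bits. A log-concavity argument shows that every face has many exits (Section 6). The main step, Theorem 3, shows that no other trap is worse than the worst face by more than a fixed polynomial factor.

*Related Work.* We rely on the Lorentzian polynomials of BRÄNDÉN and HUH [3]. Their connection with random walks on one matroid is due to ANARI, LIU, OVEIS GHARAN and VINZANT [1]. The encoding of two matroids by one matroid with paired elements comes from [2]. For the log-concavity of the numbers of common independent sets, see SCHWEITZER [11]; Proposition 9 is an argument of the same kind.

The closest work in technique is the approximate counting of common bases by OPENAI [8]; see also CHEN and LIU [4]. Our Proposition 5 is a variant of the transport lemma of [8], and its proof is theirs. Proposition 4 is an analogue of their variance bound on transversals, with a different proof. The chain in [8] uses learned weights and warm starts, and its analysis controls only the averages over classes of defective states. Our algorithms never accept a worse solution and may enter a plateau anywhere. We therefore also have to exclude traps that form an exponentially small part of the plateau. This is the purpose of Proposition 3 and Section 5.

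## 2 Preliminaries

Let $M_1=(E,\mathcal F_1)$ and $M_2=(E,\mathcal F_2)$ be matroids with rank functions $r_1,r_2$, where $E=[m]=\{1,\dots,m\}$ and $m\ge2$. *Level $k$* consists of the common independent sets of size $k$, and $N_k$ is their number. Let $r\ge1$ be the highest nonempty level. A *$(1-\varepsilon)$-approximation* is a common independent set of size at least $(1-\varepsilon)r$. As in [9], the fitness of $S\subseteq E$ is
$$|S|-m\,\Phi(S),\qquad\text{where }\Phi(S):=2|S|-r_1(S)-r_2(S).$$

Both algorithms keep one search point, which is initially uniformly random unless a start is specified. In each generation they mutate it and accept the result if the fitness does not decrease. The (1+1) EA flips each bit independently with probability $1/m$. RLS flips a uniformly random bit or a uniformly random pair of bits, each with probability $1/2$.

Both mutation operators are symmetric. A prescribed 1-bit mutation has probability at least $1/(\mathrm em)$, and a prescribed 2-bit mutation at least $1/(\mathrm em^2)$. A given bit is flipped with probability at most $2/m$, and two given bits with probability at most $2/m^2$. On a level $k\ge1$, exactly the common independent sets of size at least $k$ are accepted. Hence the transitions within level $k$ form a symmetric substochastic matrix $P_k$.

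We need the following facts on Lorentzian polynomials. These are homogeneous and have nonnegative coefficients, and we count $0$ among them.

**Proposition 1 (Brändén and Huh [3])**

*(i) The basis generating polynomial of a matroid is Lorentzian. If the matroid has rank $n$, so is $\sum_{|S|=n}\eta^{\,n-\operatorname{rank}(S)}\prod_{s\in S}z_s$ for $0<\eta\le1$.*

*(ii) Partial derivatives and nonnegative linear substitutions preserve the Lorentzian property.*

*(iii) A Lorentzian quadratic form has at most one positive eigenvalue.*

*(iv) The support of a nonzero multiaffine Lorentzian polynomial is the set of bases of a matroid.*

*(v) If $\sum_{t=0}^dW_t\alpha^{d-t}\beta^t$ is Lorentzian, the sequence $W_t/\binom dt$ is log-concave and has no internal zeros.*

To *sum out* two variables of a multiaffine polynomial, we identify them, differentiate once in the common variable, and set it to zero. This keeps the monomials containing exactly one of the two. By (ii), it preserves the Lorentzian property.

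For a function $u$ on the vertices of a graph, its *energy* $D(u)$ is the sum of $(u(v)-u(v'))^2$ over all edges $vv'$. We write $S+s$ for $S\cup\{s\}$ and $t_+$ for $\max\{t,0\}$.

## 3 Partition Matroids

For $\ell\ge1$, an *$\ell$-chain* is a path with $2\ell+1$ edges in which each of the $\ell$ edges in even position is replaced by a *bundle* of parallel edges. The other $\ell+1$ edges are called *single*. They form the unique matching of size $\ell+1$. The graph is bipartite, so its matchings are the common independent sets of two partition matroids, and $\Phi(S)=\sum_v(\deg_S(v)-1)_+$.

Throughout this section $0<\varepsilon<1/2$ and $\ell:=\lceil1/\varepsilon\rceil-2$. Thus $\ell/(\ell+1)<1-\varepsilon$.

**Proposition 2** *Suppose that the search point lies on level $k\ge1$ and equals each set with probability at most $\pi$. Let $F$ be the sum, over all sets $Y$ on higher levels, of the probability that a mutation of $Y$ lies on level $k$. Then leaving level $k$ takes at least $1/(2\pi F)$ expected generations.*

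*Proof* Multiplication by $P_k$ does not increase the largest entry of a nonnegative vector. By symmetry of the mutation, the level is therefore left in any given generation with probability at most $\pi F$. The expected time is at least $\sum_{t\ge0}(1-t\pi F)_+\ge1/(2\pi F)$. □

**Theorem 1** *Fix $0<\varepsilon<1/2$. For all large $m$ there are two partition matroids on $m$ elements on which RLS and the (1+1) EA, started at random, need $\Omega(m^{\lceil1/\varepsilon\rceil-1})$ expected generations to find a $(1-\varepsilon)$-approximation.*

*Proof* Take one $\ell$-chain with $m$ edges whose bundle sizes differ by at most one. Constants in this proof may depend on $\ell$. Call a set *full* if it meets every bundle. The initial set is full with probability $1-o(1)$. A full set $S$ satisfies $|S|-\ell\le\Phi(S)\le2(|S|-\ell)$, and no accepted step from it increases $\Phi$. Let $Y(S)$ be the number of single edges in $S$.

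For a full set $S$ with $\Phi(S)>0$, let $\beta(S)$ be the probability that the next search point is not full. Designate one edge of $S$ in each bundle. Emptying a bundle flips its designated edge, so $\beta(S)=O(1/m)$. If $Y(S)=0$, an accepted step of this kind must also flip a single edge or a second edge of $S$. Otherwise the removal leaves $\Phi$ unchanged, every insertion increases $\Phi$, and the fitness drops. Altogether,
$$\beta(S)=O\big(Y(S)/m+\Phi(S)/m^2\big).$$

Consider the chain $(S_t)$ in which each step is conditioned on leading to a full set, stopped when $\Phi=0$. The conditioning multiplies the remaining transition probabilities by factors between $1$ and $2$. At least $\Phi/2$ one-edge removals keep the set full and decrease $\Phi$. So the expected decrease of $\Phi$ is at least $\Phi/(2\mathrm em)$, which gives $\mathbb E\sum_t\Phi(S_t)=O(m^2)$.

The value $Y$ decreases with probability at least $Y/(\mathrm em)$. It increases only if a single edge and an edge of $S$ are both flipped, which has probability $O(\Phi/m^2)$. Since $Y\le\ell+1$, we get $\mathbb E\sum_tY(S_t)=O(m)$. Hence $\mathbb E\sum_t\beta(S_t)=O(1)$, the sum being taken over the steps before stopping. By Jensen's inequality, the original process reaches $\Phi=0$ from a full start through full sets with probability
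$$\mathbb E\prod_t(1-\beta(S_t))\ge\exp\Big(-2\,\mathbb E\sum_t\beta(S_t)\Big)=\Omega(1).$$

In this event the first matching found consists of one edge from each bundle. By symmetry it is uniform among these $\Theta(m^\ell)$ matchings. The only larger matching is the optimum. A mutation of the optimum reaches level $\ell$ only by flipping a single edge, which has probability $O(1/m)$. Proposition 2 gives the bound $\Omega(m^{\ell+1})$. □

**Theorem 2** *Let $0<\varepsilon<1/2$, let $r$ be a positive multiple of $\lceil1/\varepsilon\rceil-1$, and let $m\ge2r$. There are two partition matroids on $m$ elements with optimum $r$, and a start, from which RLS or the (1+1) EA needs at least $\frac1{4r}(\frac m{3r})^{\lceil1/\varepsilon\rceil-2}$ expected generations to find a $(1-\varepsilon)$-approximation.*

*Proof* Take $d:=r/(\ell+1)$ disjoint $\ell$-chains with $m$ edges in total, every bundle having at least $q:=\lfloor m/r\rfloor-1\ge m/(3r)$ edges. Start uniformly on level $k:=d\ell<(1-\varepsilon)r$. We may assume $q^\ell\ge2d$, since otherwise the claimed bound is less than $1$.

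For $j\ge k$, a matching of size $j+1$ is perfect on some chain. Replacing its edges on that chain by one edge per bundle yields at least $q^\ell$ matchings of size $j$. Each matching arises at most $d$ times in this way. Thus $N_{j+1}\le dq^{-\ell}N_j$ and $\sum_{j>k}N_j\le2dq^{-\ell}N_k$. Proposition 2 gives an expected time of at least $q^\ell/(4d)$, and some fixed start is at least as slow. □

## 4 Paired Matroids

A *paired matroid* is a matroid whose ground set is divided into *pairs* $\{x_j,y_j\}$, $j\in[n]$, and further elements called *terminals*. A *transversal* contains one element of each pair and no terminal.

If the rank is $n+1$, the *network* of the matroid is the following graph. Its vertices are all transversals $T$ and all bases of the form $T+s$, and $T$ is joined to each such $T+s$. If $s$ is a terminal, then $T+s$ has one neighbor and is called an *$s$-leaf*. If $s$ belongs to pair $j$, then $T+s$ has two neighbors and is called a *$j$-double*.

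This section proves three inequalities on networks and combines them in Proposition 6. The first compares several networks that come from one paired matroid of rank $n+2$. For a terminal $s$ of such a matroid, let $\Gamma_s$ be the inclusion graph on all sets $U+s$, where $U$ is a transversal, and all bases $U+s+t$. If $t$ belongs to pair $j$, we again speak of a $j$-double. If $t$ is a terminal, the basis lies in both $\Gamma_s$ and $\Gamma_t$ and is called a *corner*. The proof sums local signature inequalities, in the tradition of Bochner's method and of GARLAND [5].

**Proposition 3** *Consider a paired matroid of rank $n+2$, numbers $\gamma_j\in[0,\frac12]$ for $j\in[n]$, and a function $\psi$ on $\bigcup_s\Gamma_s$. Suppose that $\psi$ is harmonic at every vertex $U+s$, and that at every $j$-double it equals $\gamma_j$ times the sum of the two neighboring values. Then*
$$\sum_{\text{corners }U+s+t}\big(\psi(U+s+t)-\psi(U+s)\big)\big(\psi(U+s+t)-\psi(U+t)\big)\ge0 .$$

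*Proof* For a transversal $U$, define a symmetric 0-1 matrix $A(U)$ indexed by the pairs and the terminals. A pair stands for its element outside $U$. An entry is $1$ if the two elements extend $U$ to a basis. If $U$ is dependent, the matrix is zero. Otherwise contracting $U$ leaves a matroid of rank two, and
$$v^{\mathsf T}A(U)v=\Big(\sum_Cv(C)\Big)^2-\sum_Cv(C)^2,$$
where $C$ runs over the parallel classes and $v(C)$ is the sum of $v$ on $C$. This form has at most one positive eigenvalue and is positive at $\mathbf 1$. In both cases,
$$\mathbf 1^{\mathsf T}A(U)v=0\quad\Longrightarrow\quad v^{\mathsf T}A(U)v\le0. \tag{1}$$

We regard each entry of $A$ as a multiplication operator on functions of $U$. Let $U^j$ be $U$ with the choice in pair $j$ reversed, and put
$$(\Delta_jF)(U):=F(U)-\gamma_j\big(F(U)+F(U^j)\big).$$
The operators $\Delta_j$ are positive semidefinite and commute. The entries in row $j$ of $A$ do not depend on the choice in pair $j$, so they commute with $\Delta_j$. Hence $A_{jl}\Delta_j\Delta_l$ and $\Lambda_s:=\sum_jA_{sj}\Delta_j$ are positive semidefinite for all pairs $j,l$ and terminals $s$.

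Write $\psi_s(U):=\psi(U+s)$. Let $p_{st}(U):=\psi(U+s+t)-\psi_s(U)$ if $U+s+t$ is a corner, and $p_{st}(U):=0$ otherwise. The hypotheses say that $\Lambda_s\psi_s=\sum_tp_{st}$.

For a function $F$, set $v_j:=-\Delta_jF$ and $v_s:=\psi_s-F$. We choose $F$ such that $\mathbf 1^{\mathsf T}A(U)v(U)=0$ for all $U$. Where $A(U)\ne0$, this asks that $F(U)$ be a prescribed convex combination of the numbers $\gamma_j(F(U)+F(U^j))$ and $\psi_s(U)$. A solution with $|F|\le\max|\psi|$ exists by Brouwer's theorem.

Now sum (1) over $U$. The terms indexed by two pairs have a nonnegative sum. The terms indexed by a pair and the terminal $s$ sum to twice
$$-v_s^{\mathsf T}\Lambda_sF=v_s^{\mathsf T}\Lambda_sv_s-v_s^{\mathsf T}\Lambda_s\psi_s\ge-\sum_tv_s^{\mathsf T}p_{st}.$$
Therefore
$$0\ge\sum_{\text{corners}}(v_sv_t-v_sp_{st}-v_tp_{ts})=\sum_{\text{corners}}\big((v_s-p_{ts})(v_t-p_{st})-p_{st}p_{ts}\big).$$
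At a corner we have $v_s+p_{st}=v_t+p_{ts}$. So the first product on the right is a square, and the claim follows. □

**Proposition 4** *Consider a paired matroid of rank $n$ without terminals, and let $\mathcal A\neq\emptyset$ be the set of transversals that are bases. Regarding $x_i,y_i$ as terminals gives a network $\Gamma^i$ with leaf set $\mathcal A$. For $g:\mathcal A\to\mathbb R$ with mean $\bar g$, let $\varphi_i$ be an extension of $g$ to $\Gamma^i$ of minimum energy. Then*
$$\sum_{X\in\mathcal A}(g(X)-\bar g)^2\le\sum_{i=1}^nD(\varphi_i).$$

*Proof* The minimum $D(\varphi_i)$ is a quadratic form in $g$. Its symmetric matrix $L_i$ is given by $(L_ig)(X)=g(X)-\varphi_i(X\setminus\{x_i,y_i\})$. If $D_j$ denotes the energy on the edges at $j$-doubles, then
$$D(\varphi_i)=\|L_ig\|^2+\sum_{j\ne i}D_j(\varphi_i).$$
For $i\ne j$, regard $x_i,y_i,x_j,y_j$ as terminals. Apply Proposition 3 to $\varphi_i$ and $\varphi_j$ on $\Gamma^i\cup\Gamma^j$, with all $\gamma_l=\frac12$. The corners are the members of $\mathcal A$, the $j$-doubles of $\Gamma^i$, and the $i$-doubles of $\Gamma^j$. At these doubles the two differences are opposite. Thus
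$$\langle L_ig,L_jg\rangle\ge\tfrac12\big(D_j(\varphi_i)+D_i(\varphi_j)\big).$$
Summation gives $\|\sum_iL_ig\|^2\ge\langle g,\sum_iL_ig\rangle$. So every nonzero eigenvalue of $\sum_iL_i$ is at least $1$.

It remains to show that every $g$ in the kernel is constant. Let $X,Y\in\mathcal A$ differ in pair $i$. Remove the element of pair $i$ from $X$ and replace it by an element of $Y$, using basis exchange. If the result is a $j$-double, exchange its element of pair $j$ outside $Y$ in the same way, and continue. Each exchange enlarges the intersection with $Y$. So this walk in $\Gamma^i$ ends at some $X'\in\mathcal A$ that is closer to $Y$, and $g(X')=g(X)$. By induction, $g(X)=g(Y)$. □

The next proposition adapts the transport lemma of [8]. We include the proof because we need it for a set of terminals.

**Proposition 5** *Consider a paired matroid of rank $n+1$, a terminal $a$, and a set $W$ of other terminals. Suppose that there are $n_a>0$ $a$-leaves, $n_W>0$ leaves of terminals in $W$, and $c_i>0$ $i$-doubles for each $i$. The means $\bar u_a,\bar u_W$ of any function $u$ on these two sets of leaves satisfy*
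$$(\bar u_a-\bar u_W)^2\le\Big(\frac1{n_a}+\frac1{n_W}+\sum_{i=1}^n\frac2{c_i}\Big)D(u).$$

*Proof* We prove a weighted version. Let $P$ be a multiaffine Lorentzian polynomial of degree $n+1$ in which every $(n+1)$-set has a positive coefficient, its *weight*. All sets $T+s$ are now vertices, and their edges have conductance equal to their weight. Counts and means are weighted as well. The proposition then follows by letting $\eta\to0$ in Proposition 1(i).

Summing out all pairs of $P$ gives a linear form $Z(v)=\sum_sZ_sv_s$ in the terminal variables. Summing out all pairs except $i$ gives a quadratic form
$$Q_i(v)+x_i\alpha_i(v)+y_i\beta_i(v)+c_ix_iy_i=c_i\Big(x_i+\frac{\beta_i}{c_i}\Big)\Big(y_i+\frac{\alpha_i}{c_i}\Big)+Q_i-\frac{\alpha_i\beta_i}{c_i},$$
where $\alpha_i+\beta_i=Z$. The first product already accounts for one positive eigenvalue. By Proposition 1(iii),
$$Q_i(v)\le\alpha_i(v)\beta_i(v)/c_i\quad\text{for all real }v. \tag{2}$$

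We claim that if $Z(v)=0$, there is a flow in which every $s$-leaf emits $v_s$ times its weight, which is conserved elsewhere, and whose energy is at most $\sum_sZ_sv_s^2-2\sum_iQ_i(v)$. For $n=0$ the network is a star and this is clear.

For $n>0$ put $\delta:=\alpha_n(v)=-\beta_n(v)$. Apply induction to $\partial P/\partial x_n$, where $y_n$ becomes a terminal with value $-\delta/c_n$. Apply it also to $\partial P/\partial y_n$, where $x_n$ becomes a terminal with value $\delta/c_n$. The two flows use disjoint edges, and their union is conserved at the $n$-doubles. Now add the two energy bounds. The new terminals contribute $2\delta^2/c_n$, which is at most $-2Q_n(v)$ by (2). For $i<n$, the terms of the two quadratic forms that involve the new terminal cancel, since both come from the monomials of $P$ divisible by $x_ny_n$. The other terms add up to $Q_i(v)$. This proves the claim.

Take $v_a=1/n_a$, $v_s=-1/n_W$ for $s\in W$, and $v_s=0$ otherwise. Since $Z(|v|)=2$, inequality (2) gives $-Q_i(v)\le Q_i(|v|)\le1/c_i$. Pairing the flow with the differences of $u$ along the edges and applying the Cauchy–Schwarz inequality finishes the proof. □

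For the rest of this section and for Section 5, let $M$ be a paired matroid with $n\ge1$ pairs, rank $n+1$, and exactly two terminals $a,b$. Let $\mathcal A\ne\emptyset$ be the set of $a$-leaves. For functions on the network we put
$$\langle u,u'\rangle:=\sum_{X\in\mathcal A}u(X)u'(X),\qquad\|u\|^2:=\langle u,u\rangle.$$
Let $V_a$ and $V_j$ be the diagonal 0-1 matrices indicating $\mathcal A$ and the $j$-doubles. Set $V_0:=0$ and $V_j(u):=u^{\mathsf T}V_ju$.

Regarding $x_i,y_i$ as additional terminals puts $M$ into the setting of Proposition 3. Then $\Gamma_{x_i}\cup\Gamma_{y_i}$ is the network of $M$. We call $\Gamma_a$ the *$i$-th hole network*. It contains the members of $\mathcal A$ as leaves. For $g:\mathcal A\to\mathbb R$, the *hole energy* $h_i(g)$ is the minimum energy of an extension of $g$ to this graph that vanishes on the bases containing $b$. For a function on the whole network, $h_i$ refers to its restriction to $\mathcal A$. Extension by zero shows that
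$$h_i(g)\le\|g\|^2. \tag{3}$$

A *face* $\sigma$ with *free set* $H\subseteq[n]$ consists of all transversals that contain a prescribed element from each pair outside $H$. Let $\mathcal A(\sigma)$ be the set of $a$-leaves adjacent to $\sigma$. An *exit* of $\sigma$ is an adjacent $b$-leaf or an adjacent $j$-double with $j\notin H$. For $\rho\ge1$, we call $M$ *$\rho$-open* if every face $\sigma$ has at least $|\mathcal A(\sigma)|/\rho$ exits.

**Proposition 6** *Let $M$ be $\rho$-open, let $H\subseteq[n]$, and let $u$ vanish on the $b$-leaves. Then*
$$\|u\|^2\le5\sum_{i\in H}h_i(u)+152\,n^2\rho\,D(u)+32\rho\sum_{j\in[n]\setminus H}V_j(u).$$

*Proof* For a face $\tau$, let $n_\tau:=|\mathcal A(\tau)|$, let $\bar u_\tau$ be the mean of $u$ on $\mathcal A(\tau)$, and let $D_\tau$ be the energy of $u$ on the edges incident with $\tau$. Fix a face $\sigma$ with free set $H$ and $n_\sigma>0$. Put $S_\sigma:=\sum_{X\in\mathcal A(\sigma)}(u(X)-\bar u_\sigma)^2$, and let $B_\sigma$ be the sum of $u^2$ over the exits of $\sigma$.

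Starting from $\sigma$, repeatedly split a face $\tau$ in two along a free pair $i$ if fewer than $n_\tau/(8n\rho)$ $i$-doubles are adjacent to $\tau$. The splitting tree has depth at most $n$, so at most $n_\sigma/(8\rho)$ doubles are cut. Each becomes a new exit of two final faces. Call a final face $\tau$ *good* if $n_\tau>0$ and it has at most $n_\tau/(2\rho)$ new exits. The good faces account for at least half of $\mathcal A(\sigma)$.

Since $M$ is $\rho$-open, a good face $\tau$ is adjacent to at least $n_\tau/(2\rho)$ exits of $\sigma$. Let $B'_\tau$ be the sum of $u^2$ over them. Contract the prescribed elements of $\tau$ and regard their partners as terminals. Apply Proposition 5, where $W$ consists of $b$ and the partners from pairs outside $H$. Its coefficient is at most $(1+2\rho+16n^2\rho)/n_\tau\le19n^2\rho/n_\tau$. Consequently,
$$n_\tau\bar u_\tau^2\le38n^2\rho\,D_\tau+4\rho B'_\tau .$$
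Moreover, $n_\sigma\bar u_\sigma^2\le2\sum_{\text{good }\tau}n_\tau\bar u_\sigma^2\le4\sum_{\text{good }\tau}n_\tau\bar u_\tau^2+4S_\sigma$. Hence
$$\sum_{X\in\mathcal A(\sigma)}u(X)^2\le5S_\sigma+152n^2\rho\,D_\sigma+16\rho B_\sigma .$$

We sum this over $\sigma$. Each edge is counted at most once, and each $j$-double with $j\notin H$ at most twice. To bound $S_\sigma$, apply Proposition 4 to the minor obtained by contracting $a$ and the prescribed elements of $\sigma$ and deleting their partners and $b$. For fixed $i\in H$, the graphs $\Gamma^i$ of these minors are edge-disjoint subgraphs of the $i$-th hole network. So $\sum_\sigma S_\sigma\le\sum_{i\in H}h_i(u)$. □

## 5 From Faces to Arbitrary Traps

We want to remove the first and the last term from Proposition 6. To this end we cut a function of small energy into pieces, one for each $H\subseteq[n]$. The piece for $H$ will have small hole energy at the pairs in $H$ and will be small on the doubles of the other pairs.

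Let $\Omega$ consist of the vertices, other than $b$-leaves, in the components of the network that meet $\mathcal A$. Functions on $\Omega$ are extended by zero. Let $L$ be the matrix of $D$ on $\mathbb R^\Omega$. Fix $K\ge1$ and put $\kappa:=K^{-3}$. For $\mu>0$, the matrix $L+\kappa V_j+\mu V_a$ is positive definite and has nonpositive off-diagonal entries. Its inverse is therefore entrywise nonnegative. We refer to this as *monotonicity*.

For $j\in[n]\setminus\{i\}$, define $h_{ij}$ like $h_i$, but add to the energy of an extension $\varphi$ the penalty $\kappa\sum\varphi^2$, summed over the $j$-doubles of the hole network. Put $h_{i0}:=h_i$. These are positive semidefinite quadratic forms with $h_i\le h_{ij}$. Taking positive parts and minima of optimal extensions shows that
$$h_i(g_+)\le h_i(g),\qquad h_{ij}(\min\{g,g'\})\le h_i(g)+h_{ij}(g')\quad\text{(the latter for }g,g'\ge0). \tag{4}$$

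**Proposition 7** *Let $i\in[n]$, $j\in\{0,\dots,n\}\setminus\{i\}$ and $\mu>0$. Suppose that*
$$(L+\kappa V_j+\mu V_a)u=\mu V_ag+s,$$
*where $s$ is supported on the $i$-doubles. If $s=0$, then $h_{ij}(u)\le h_{ij}(g)$. If $g=0$, then $h_{ij}(u)\le s^{\mathsf T}s/(4\mu)$.*

*Proof* Apply Proposition 3 with terminals $a,b,x_i,y_i$. Let $\psi$ equal $u$ on $\Gamma_{x_i}\cup\Gamma_{y_i}$, an optimal extension for $h_{ij}(u)$ on $\Gamma_a$, and zero on $\Gamma_b$. These definitions agree at the corners. The hypotheses hold with $\gamma_j=1/(2+\kappa)$ if $j\neq0$, and $\gamma_l=1/2$ for all other pairs $l$.

Corners containing $b$ contribute zero. At an $i$-double $B$ the two differences add up to $s(B)$, so their product is at most $s(B)^2/4$. At $X\in\mathcal A$, one difference is $(Lu)(X)=\mu(g-u)(X)$. The other is the entry at $X$ of the matrix of $h_{ij}$ applied to $u$. In terms of the associated bilinear form we obtain
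$$0\le\mu\,h_{ij}(u,g-u)+s^{\mathsf T}s/4 .$$
The second claim is immediate, and the first follows by the Cauchy–Schwarz inequality. □

Let $\lambda$ be the minimum of $D(f)$ over all $f\in\mathbb R^\Omega$ with $\|f\|=1$. Passing to absolute values, we can choose a minimizer $f\ge0$. It satisfies $Lf=\lambda V_af$. Fix $\nu>\lambda$, put $\mu:=K\nu$, and define
$$R_j:=(\lambda+\mu)(L+\kappa V_j+\mu V_a)^{-1}V_a,\qquad u_j:=R_jf\qquad(0\le j\le n).$$
Informally, $u_j$ is the part of $f$ from which the random walk will make little use of pair $j$ in the near future.

The operator $R_j$ preserves order and is self-adjoint for $\langle\cdot,\cdot\rangle$. We have $u_0=f$, and $0\le u_j\le f$ by monotonicity. Multiplying the equation of $u_j$ by $u_j$ gives
$$D(u_j)+\kappa V_j(u_j)\le2\mu. \tag{5}$$
Since $\lambda+\mu\le2\mu$, Proposition 7 also gives
$$h_{ij}(R_jg)\le4h_{ij}(g)\qquad(j\ne i). \tag{6}$$

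**Proposition 8** *For all $i\in[n]$ and $0\le j\le n$ we have $h_i\big((u_j-u_i)_+\big)\le100/K$.*

*Proof* We may assume $j\ne i$. We approximate $\delta:=(u_j-u_i)_+$ by a function of small hole energy. Define $w$ and $p$ by
$$(L+\kappa V_i+\nu V_a)w=(\lambda+\nu)V_af,\qquad(L+\kappa V_j+\mu V_a)p=\kappa V_iu_i,$$
and put $p':=R_jp$. As for $u_i$, we have $0\le w\le f$ and $\kappa V_i(w)\le2\nu$. Furthermore,
$$(L+\nu V_a)(f-w)=\kappa V_iw,\qquad(L+\mu V_a)(f-u_i)=\kappa V_iu_i .$$
The second part of Proposition 7, together with (5), yields
$$h_i(f-w),\ \ h_i(f-u_i),\ \ h_{ij}(p)\ \le\ \kappa/2. \tag{7}$$
The matrix $L+\kappa V_j+\mu V_a$ maps $p+u_i-u_j$ to $\kappa V_ju_i\ge0$, and it maps $f-u_i-p$ to $\kappa V_j(f-u_i)\ge0$. By monotonicity, $0\le\delta\le p\le f$, and hence $0\le p'\le f$.

Now set
$$z:=R_j\min\{f-w,\,Kp'\},\qquad\delta':=\min\{p,\,(z+w-u_i)_+\}.$$
Then $0\le z\le u_j$. By (4), (6) and (7),
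$$h_i(z)\le4\big(\kappa/2+2K^2\kappa\big)\le10/K.$$
Since $w-u_i=(f-u_i)-(f-w)$, it follows that
$$h_i(\delta')\le\kappa/2+3(10/K+\kappa)\le34/K. \tag{8}$$

Next we show that $w$ has little overlap with $p$ and $p'$. Multiplying the equation of $w$ by $f$ gives $\kappa f^{\mathsf T}V_iw\le2\nu$. The same equation and $w\le f$ give $-Lw\le\kappa V_iw$ entrywise. Hence $-\xi^{\mathsf T}Lw\le2\nu$ whenever $0\le\xi\le f$. Multiplying the equations of $p$ and $p'$ by $w$, we find
$$\mu\langle p,w\rangle\le\kappa u_i^{\mathsf T}V_iw+2\nu\le4\nu,\qquad\mu\langle p',w\rangle\le2\mu\langle p,w\rangle+2\nu\le10\nu .$$
By self-adjointness of $R_j$ and the pointwise inequality $p'(f-Kp')_+\le f^2/(4K)$,
$$\langle p,u_j-z\rangle=\big\langle p',\max\{w,f-Kp'\}\big\rangle\le\frac{10}K+\frac1{4K}.$$

Both $\delta=\min\{p,(u_j-u_i)_+\}$ and $\delta'$ lie between $0$ and $p$, and they differ by at most $(u_j-z)+w$. Therefore
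$$\|\delta-\delta'\|^2\le\langle p,u_j-z\rangle+\langle p,w\rangle\le15/K .$$
With (3) and (8) we obtain $h_i(\delta)\le2h_i(\delta')+2\|\delta-\delta'\|^2\le100/K$. □

**Theorem 3** *There is an absolute constant $C$ with the following property. Let $M$ be a $\rho$-open paired matroid with $n\ge1$ pairs, terminals $a,b$ and rank $n+1$. Then every function $u$ on its network that vanishes on the $b$-leaves satisfies $\|u\|^2\le Cn^{18}\rho\,D(u)$.*

*Proof* We have to bound $\lambda$ from below. For a nonnegative vector $\xi=(\xi_0,\dots,\xi_n)$ and $H\subseteq[n]$, let
$$\Theta_H(\xi):=\Big(\min_{j\in\{0,\dots,n\}\setminus H}\xi_j-\max_{l\in H}\xi_l\Big)_+,$$
where the empty maximum is $0$. This is the length of the set of all $t\ge0$ with $\{j:\xi_j\le t\}=H$. Consequently, at most $n+1$ of these numbers are nonzero, and $\sum_{H\not\ni j}\Theta_H(\xi)=\xi_j$ for each $j$. A value $t$ is assigned to different sets for $\xi$ and $\xi'$ only if it lies between $\xi_j$ and $\xi'_j$ for some $j$. Thus
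$$\sum_H\big(\Theta_H(\xi)-\Theta_H(\xi')\big)^2\le\Big(2\sum_j|\xi_j-\xi_j'|\Big)^2\le4(n+1)\sum_j(\xi_j-\xi'_j)^2. \tag{9}$$

Define $G_H:=\Theta_H(u_0,\dots,u_n)$ pointwise. These functions sum to $f$, so $\sum_H\|G_H\|^2\ge1/(n+1)$. From (5) and (9) we get
$$\sum_HD(G_H)\le8(n+1)^2\mu,\qquad\sum_H\sum_{j\in[n]\setminus H}V_j(G_H)\le\sum_{j=1}^nV_j(u_j)\le\frac{2n\mu}\kappa .$$

If $i\in H$, then $G_H$ does not change when every $u_j$ is replaced by $(u_j-u_i)_+$. Choose nonnegative optimal extensions of these functions to the $i$-th hole network. Applying $\Theta_H$ to them gives an admissible extension of $G_H$. By (9) and Proposition 8,
$$\sum_{H\ni i}h_i(G_H)\le400\,n(n+1)/K .$$

Now apply Proposition 6 to each $H$ and $G_H$, and sum. The result is
$$\frac1{n+1}\le\frac{2000\,n^2(n+1)}K+1216\,n^2(n+1)^2\rho K\nu+64\,n\rho K^4\nu .$$
For $K:=4000\,n^2(n+1)^2$, the first term on the right is half of the left-hand side. The other two terms are $O(n^{17}\rho\nu)$. Hence $1\le Cn^{18}\rho\nu$ for every $\nu>\lambda$, which proves the theorem. □

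## 6 Matroid Intersection

We return to $M_1$ and $M_2$. Fix a level $1\le k<r$ and put $d:=r-k$. For $t\ge1$ we construct a paired matroid $M^{(t)}$ with $m$ pairs.

Place $M_1$ on the elements $x_i$, add coloops $a_1,\dots,a_t$, and truncate to rank $k+t$. Place $M_2$ on the elements $y_i$, add coloops $b_1,\dots,b_t$, truncate to rank $k+t$, and dualize. Let $M^{(t)}$ be the direct sum of the two. It has rank $m+t$, and its bases are the sets
$$\{x_i:i\in I\}\cup\{y_i:i\notin J\}\cup A\cup B,$$
where $A\subseteq\{a_1,\dots,a_t\}$, $B\subseteq\{b_1,\dots,b_t\}$, and
$$I\in\mathcal F_1,\quad|I|=k+t-|A|,\qquad J\in\mathcal F_2,\quad|J|=k+|B|. \tag{10}$$

Let $M:=M^{(1)}$, with terminals $a,b$. The transversals are the sets $T_S:=\{x_i:i\in S\}\cup\{y_i:i\notin S\}$ for $S\subseteq E$. By (10), the $a$-leaves correspond to level $k$ and the $b$-leaves to level $k+1$. The doubles correspond to inclusions $J\subset I$, where $J$ is on level $k$ and $I\in\mathcal F_1$ has size $k+1$. Such a double is adjacent to $T_J$ and $T_I$.

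**Proposition 9** *The matroid $M$ is $\rho$-open for $\rho:=d\,N_k^{1/d}$.*

*Proof* Let $\sigma$ be a face with $\mathcal A(\sigma)\ne\emptyset$, let $\Sigma$ be its set of prescribed elements, and let $X$ be its number of exits. Let $P$ arise from the basis generating polynomial of $M^{(d)}$ by summing out the free pairs of $\sigma$. Differentiate $P$ in the elements of $\Sigma$. Then substitute $\alpha$ for $a_1,\dots,a_d$ and $\beta$ for all other variables. The result is a Lorentzian polynomial $\sum_{t=0}^dW_t\alpha^{d-t}\beta^t$.

By (10), we have $W_0=|\mathcal A(\sigma)|\le N_k$. The coefficient $W_1$ counts each exit that is a double $d$ times and each exit that is a $b$-leaf $d^2$ times. So $W_1\le d^2X$.

We claim that $W_d\ge1$. By Proposition 1(iv), the support of $P$ is the set of bases of a matroid. In it $\Sigma$ is independent, because $W_0>0$. Taking $I=J$ on level $r$ in (10) shows that this matroid has a basis $B^*$ containing none of $a_1,\dots,a_d$. Extend $\Sigma$ to a basis within $\Sigma\cup B^*$. This basis contributes to the integer $W_d$, which proves the claim.

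Proposition 1(v) now gives
$$\frac{dX}{|\mathcal A(\sigma)|}\ge\frac{W_1/d}{W_0}\ge\Big(\frac{W_d}{W_0}\Big)^{1/d}\ge N_k^{-1/d}.\qquad\square$$

**Proposition 10** *From every set on a level $1\le k<r$, RLS and the (1+1) EA reach a higher level in $O\big(m^{22}N_k^{1/(r-k)}\big)$ expected generations.*

*Proof* Let $g$ be a function on level $k$. We extend it to a function $u$ on the network of $M$. For $J$ on level $k$, give the value $g(J)$ to $T_J$ and to all its neighbors. For each $I\in\mathcal F_1\setminus\mathcal F_2$ of size $k+1$ that contains a set on level $k$, choose one such set $J_I$ and put $u(T_I):=g(J_I)$. All other values are zero. Then
$$D(u)\le\sum_{\{J,J'\}:\,|J\triangle J'|=2}(g(J)-g(J'))^2+\sum_J\operatorname{aug}(J)\,g(J)^2,$$
where $\operatorname{aug}(J)$ is the number of supersets of $J$ on level $k+1$. Every prescribed 1-bit or 2-bit mutation has probability at least $1/(\mathrm em^2)$. So the right-hand side is at most $\mathrm em^2\langle g,(\mathrm{Id}-P_k)g\rangle$.

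By Theorem 3 and Proposition 9, the smallest eigenvalue $\gamma$ of $\mathrm{Id}-P_k$ therefore satisfies $1/\gamma=O(m^{21}N_k^{1/d})$. The lazy chain $(\mathrm{Id}+P_k)/2$ takes twice as long in expectation, and its eigenvalues lie in $[0,1-\gamma/2]$. From any start, it is still on level $k$ after $t$ steps with probability at most $\sqrt{N_k}\,(1-\gamma/2)^t$. Since $N_k\le2^m$, the expected time is $O(m/\gamma)$. □

**Theorem 4** *Consider the unweighted intersection of two arbitrary matroids on $m$ elements with optimum $r\ge1$, and let $0<\varepsilon<1$. From every start, RLS and the (1+1) EA find a $(1-\varepsilon)$-approximation in*
$$O\Big(\min\big\{m^{1/\varepsilon+22},\ m^{23}(\mathrm em/r)^{1/\varepsilon}\big\}\Big)$$
*expected generations. The implied constant is absolute.*

*Proof* A search point of fitness at most $0$ can be improved by one bit flip. If it is infeasible, remove an element of a circuit. If it is empty, add an element of an optimal solution. There are $O(m^2)$ fitness values, so a level $k\ge1$ is reached in $O(m^3)$ expected generations.

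Afterwards at most $m$ levels $k<(1-\varepsilon)r$ have to be left. For each of them, $r/(r-k)<1/\varepsilon$ and $k/(r-k)<1/\varepsilon-1$. Moreover, $N_k\le m^k$ and $N_k\le(\mathrm em/k)^k\le(\mathrm em/r)^r$. Hence
$$N_k^{1/(r-k)}\le\min\{m^{1/\varepsilon-1},(\mathrm em/r)^{1/\varepsilon}\},$$
and Proposition 10 gives the result. □

**Corollary 1** *On unweighted instances with $m=O(r)$, both algorithms find a $(1-\varepsilon)$-approximation in $2^{O(1/\varepsilon)}m^{23}$ expected generations. In particular, they reach the ratio $1-1/\log m$ in expected polynomial time.*

## 7 Conclusion

For unweighted matroid intersection, the worst-case exponent of RLS and the (1+1) EA lies between $\lceil1/\varepsilon\rceil-1$ and $1/\varepsilon+22$ for every fixed $\varepsilon<1/2$. Up to a fixed polynomial factor, a path with parallel edges is thus as hard as any pair of matroids. An exponent that grows with $1/\varepsilon$ is needed only when the ground set is much larger than the optimum.

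We have not determined the additive constant in the exponent. The value $22$ is not optimized, and $1/\varepsilon+22$ improves on the exponent of [9] only for $\varepsilon<1/22$. It also remains open whether the time to leave level $k$ is bounded by a fixed polynomial times $1+N_k/N_{k+1}$ for every pair of matroids.
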